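# How far can radius dependent shrinkage go? Exact convergence orders for a nonmonotone adaptive trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone adaptive trust region algorithm of Kamandi and Amini shrinks a rejected step of radius $\delta$ by a factor $c(\delta)$ that is bounded away from zero. In this paper, we study what is gained by removing this bound. We assume exact Hessians, exact subproblem solutions and expansion factors in a compact subinterval of $(1,\infty)$.

The local analysis concerns Polyak–Łojasiewicz minimizers of $C^3$ functions near which the Hessian has a negative eigenvalue proportional to the distance from the solution set. Let $c(\delta)=\delta^{q-1+o(1)}$ with $1<q\le2$ and $c(\delta)/\delta\to\infty$. Then every nonterminating run started nearby reaches accuracy $\epsilon$ in $O(\ln\ln(1/\epsilon))$ function evaluations. If the expansion factors exceed a problem dependent threshold, the order per evaluation is exactly $q^{1/\ell}$. Here $\ell=2$ when the optimal value is zero. Otherwise $\ell=2+\min\{\bar N,\bar I+1\}$, where $\bar N$ is the memory and $\bar I$ limits consecutive increases.

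For functions that are bounded below and have Lipschitz gradient and Hessian, the $O(\epsilon^{-2})$ iteration bound survives if $\inf c(\delta)/\delta>0$ and fails if $c(\delta)/\delta\to0$. Among the rules for which $c(\delta)/\delta$ has a limit in $[0,\infty]$, none that keeps this bound can guarantee an order above $2^{1/\ell}$, even on a family of quartics. An explicit rule keeps the bound and attains this order on that family.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust region method obtains a trial step from

$$\min_{\|d\|\le\delta}\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd. \tag{2}$$

With $\mathrm{pred}=m_k(0)-m_k(d)$ and a parameter $\mu\in(0,1)$, the step is accepted if

$$C_k-f(x_k+d)\ge\mu\,\mathrm{pred}. \tag{3}$$

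Monotone methods take $C_k=f_k$. Nonmonotone methods follow Grippo et al. [4] and use a maximum of recent function values.

Several authors have built the radius from the model. Zhang et al. [14] used the gradient and the inverse of a modified Hessian. Shi and Guo [12] used the minimizer of the model along one descent direction. Kamandi et al. [7] took the larger of this length and a multiple of the previous radius.

Kamandi and Amini [6] added two ideas. First, a rejected step is shortened by a factor $c(\delta)\in[\alpha_0,\alpha_1]\subset(0,1)$ that depends on the radius. Second, two safeguards switch the memory off, one after a large relative decrease of $f$ and the other after too many consecutive increases. Their analysis addresses $\liminf\|g_k\|=0$, which does not show what either idea contributes.

Neither does the usual local theory. Near a minimizer with positive definite Hessian, Newton steps are eventually accepted and the shrinkage rule is no longer called. Worst-case results say little more. The $O(\epsilon^{-2})$ bound holds for broad classes of radius updates [11], and the slow examples of Cartis et al. [1] and Jiang et al. [5] have no rejected steps.

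Nonisolated minimizers are different, and the work closest to ours is that of Rebjock and Boumal. They observed that small negative eigenvalues push exact solutions of (2) to the boundary. As a result, the iterates can leave a neighborhood of a minimizer even under the Polyak–Łojasiewicz (PL) inequality [9]. They proved superlinear convergence for truncated conjugate gradient steps, whose length is $O(\|g_k\|)$ [10]. Fast convergence is also known for cubic regularization [13], and for least squares methods with positive semidefinite models [3]. We know of no published superlinear rate in this setting for exact steps with the unmodified, indefinite Hessian.

In this paper, we show that radius dependent shrinkage gives such a rate once the bound $\alpha_0$ is removed, and we find the limit of this improvement. The algorithm is specified in Section 2. For the class of nonisolated minimizers defined in Section 3, Theorem 1 bounds the order from both sides, and the bounds involve both safeguards. Theorem 2 shows that shrinking $\delta$ to about $\delta^2$ preserves the $O(\epsilon^{-2})$ iteration bound. Section 4 gives two explicit examples and the resulting barrier, and Section 5 concludes.

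## 2 The new algorithm

We keep the structure of the algorithm in [6], take $B_k=\nabla^2f(x_k)$, and solve (2) globally. The shrinkage and expansion functions are arbitrary maps

$$c:(0,\bar\delta]\to(0,\alpha_1],\qquad \gamma:(0,\bar\delta]\to[\gamma_0,\gamma_1],$$

where $\alpha_1<1<\gamma_0\le\gamma_1<\infty$. The functions tested in [6] are of this form. The other parameters are $\tau\in(0,1)$, $\nu>0$ and integers $N\ge1$, $\bar N\ge0$, $\bar I\ge0$.

Let $d_k$ and $\delta_k$ be the step and radius accepted in iteration $k$. Put $u_k=d_{k-1}$ if $k\ge1$ and $-g_k^Td_{k-1}>\tau\|g_k\|\|d_{k-1}\|$, and put $u_k=-g_k$ otherwise. The first radius of iteration $k$ is

$$\delta_{k,0}=\min\big\{\max\{\sigma_k,\ \gamma(\delta_{k-1})\delta_{k-1}\},\ \bar\delta\big\},\qquad \sigma_k=\frac{-g_k^Tu_k}{u_k^TB_ku_k}\,\|u_k\|. \tag{4}$$

The term containing $\delta_{k-1}$ is omitted for $k=0$. We set $\sigma_k=+\infty$ if $u_k^TB_ku_k\le0$, a case that [6] does not discuss. This convention matters only in Theorem 2.

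The reference value uses two counters, with $M_0=I_0=0$. For $k\ge1$:

- $M_k=0$ if $\max_{0\le i\le\min\{k,N\}}f_{k-i}-f_k>\nu|f_k|$, and $M_k=M_{k-1}+1$ otherwise.
- $I_k=0$ if $f_k<f_{k-1}$, and $I_k=I_{k-1}+1$ otherwise.

Then $C_k=\max_{0\le i\le\min\{M_k,\bar N\}}f_{k-i}$ if $I_k\le\bar I$, and $C_k=f_k$ otherwise.

---

**Algorithm 1. Nonmonotone adaptive trust region algorithm with general shrinkage**

**Input:** $x_0$ and the parameters above. Set $k=0$.

**While** $g_k\ne0$:

1. Compute $C_k$, set $\delta=\delta_{k,0}$, and let $d$ solve (2).
2. **While** (3) fails, replace $\delta$ by $c(\delta)\|d\|$ and let $d$ solve (2) again.
3. Set $\delta_k=\delta$, $d_k=d$, $x_{k+1}=x_k+d$, and increase $k$ by one.

---

Our main example of a shrinkage function is

$$c_*(\delta)=\min\{\alpha_1,\ \delta(1+|\ln\delta|)\}.$$

It is harshest at small radii, which reverses the monotonicity proposed in [6].

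Let $E(\epsilon)$ be the number of trial points evaluated before an iterate with $\|g_k\|\le\epsilon$ is obtained. A run has *order $\vartheta>1$ per evaluation* if $E(\epsilon)\sim\ln\ln(1/\epsilon)/\ln\vartheta$ as $\epsilon\to0$. It has *order one* if $E(\epsilon)/\ln\ln(1/\epsilon)\to\infty$.

We use two standard facts [8, Theorem 4.1 and Lemma 4.3]. A feasible $d$ solves (2) if and only if there is $\lambda\ge0$ with

$$(B_k+\lambda I)d=-g_k,\qquad B_k+\lambda I\succeq0,\qquad\lambda(\delta-\|d\|)=0. \tag{5}$$

Moreover, every solution satisfies

$$\mathrm{pred}\ge\tfrac12\|g_k\|\min\{\delta,\ \|g_k\|/\|B_k\|\}. \tag{6}$$

Finally, put $W_k=\max_{0\le i\le\min\{k,\bar N\}}f_{k-i}$. Then $f_k\le C_k\le W_k$ and $f_{k+1}\le W_k$, so $W_k$ is nonincreasing.

## 3 Convergence properties

Let $x^*$ be a local minimizer and $f^*=f(x^*)$. Fix a small closed ball around $x^*$ on which $f\ge f^*$, and let $S$ be the set of its points with $f=f^*$. Write $\varphi=f-f^*$ and $e(x)=\operatorname{dist}(x,S)$, with values $\varphi_k$ and $e_k$ at $x_k$. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when this holds in both directions.

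The local analysis rests on two assumptions.

**(H1)** Near $x^*$, the function $f$ is $C^3$ and satisfies the PL inequality $\varphi\lesssim\|\nabla f\|^2$.

**(H2)** There is $\omega>0$ such that $\lambda_{\min}(\nabla^2f(x))\le-\omega\,e(x)$ near $x^*$.

For $C^2$ functions, the local PL inequality is equivalent to the error bound $\|\nabla f\|\gtrsim e$ and to quadratic growth $\varphi\gtrsim e^2$ [9, Section 2]. Hence, near $x^*$,

$$\|\nabla f(x)\|\asymp e(x),\qquad\varphi(x)\asymp e(x)^2. \tag{7}$$

Both assumptions hold for wide matrix factorization. Let $f=\frac12\|R\|_F^2$ with $R=YZ^T-X$, where $Y$ and $Z$ have more columns than their total number of rows. Near a solution at which $Y$ has full row rank, the derivative of $R$ is onto. This gives (H1) and $\|R\|\asymp e$. Choose a unit vector $w$ with $Yw=Zw=0$. For unit vectors $y,z$, the Rayleigh quotient of the Hessian in the direction $(yw^T,zw^T)$ is $y^TRz$. Thus $\lambda_{\min}\le-\|R\|_2$, which gives (H2).

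The first lemma describes a single trial step.

**Lemma 1.** *Suppose that (H1) and (H2) hold. There are a neighborhood $U$ of $x^*$ and positive constants $K,a,A,b,\delta_*$, depending only on $\varphi$, $x^*$ and $\mu$, with the following property. Let $x\in U\setminus S$, $e=e(x)$ and $0<\delta\le\delta_*$, and let $d$ solve (2) at $x$. Then $\|d\|=\delta$, and:*

*(i) if $\delta\ge Ke$, then $a\delta^4\le\varphi(x+d)\le A\delta^4$ and $\mathrm{pred}\le\varphi(x)+O(e\delta^2)$;*

*(ii) if $\delta^2\le be$, then $f(x)-f(x+d)\ge\mu\,\mathrm{pred}$.*

*The constant $K\ge4$ can be taken as large as we wish.*

*Proof.* Let $\pi$ be a point of $S$ nearest to $x$. Put $v=x-\pi$, $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $H_\pi=\nabla^2f(\pi)$. Then $\nabla f(\pi)=0$ and $H_\pi\succeq0$. If $\rho$ is a local Lipschitz constant of the Hessian, then

$$\|H-H_\pi\|\le\rho e,\qquad\|g-Hv\|\le\tfrac12\rho e^2,\qquad\varphi(x)=\tfrac12v^THv+O(e^3).$$

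By (5) and (H2), $\lambda\ge\omega e>0$, so $\|d\|=\delta$. Put $w=v+d$. Then $x+d=\pi+w$ and

$$(H+\lambda I)w=\lambda v+Hv-g.$$

If $\lambda>2\rho e$, then $H+\lambda I\succeq\frac\lambda2I$. This gives $\|w\|\le2e+\rho e^2/\lambda<\frac52e$, and so $\delta<\frac72e$. For $\delta\ge4e$ we therefore have

$$\omega e\le\lambda\le2\rho e,\qquad\tfrac34\delta\le\|w\|\le\tfrac54\delta,\qquad Hw=-\lambda w+O(e^2).$$

It follows that $H_\pi w=O(e\delta)$ and

$$w^T(H-H_\pi)w\le w^THw\le-\omega e\|w\|^2+O(e^2\delta).$$

Let $T=\nabla^3f(\pi)$ and $\hat v=v/e$. Below, $o(1)$ denotes a quantity that is uniformly small when $U$ and $\delta_*$ are small. Since $H-H_\pi=eT[\hat v,\cdot,\cdot]+o(1)e$, we obtain

$$T[\hat v,w,w]\le-\omega\|w\|^2+O(e\delta)+o(1)\delta^2.$$

Taylor's formula at $\pi$ gives

$$\nabla f(x+d)=H_\pi w+\tfrac12T[w,w,\cdot]+o(1)\delta^2.$$

Thus $\|\nabla f(x+d)\|\lesssim\delta^2$. If $\delta\ge Ke$, with $K$ large and $U,\delta_*$ small, then also

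$$\hat v^T\nabla f(x+d)\le-\tfrac9{32}\omega\delta^2+O(\delta^2/K)+o(1)\delta^2\le-\tfrac14\omega\delta^2.$$

By (7), $\varphi(x+d)\asymp\delta^4$. Furthermore,

$$\varphi(x)-\mathrm{pred}=\tfrac12w^THw+O(e^2\delta)=O(e\delta^2).$$

This proves (i).

Now fix $K$. If $Ke\le\delta\le\sqrt{be}$, then (i) gives

$$\varphi(x+d)+\mu\,\mathrm{pred}\le\mu\varphi(x)+O\big((b+b^2)e^2\big).$$

For small $b$, the right side is at most $\varphi(x)$ by (7). If $\delta<Ke$, then $\mathrm{pred}\gtrsim e\delta$ by (6), while the model error is at most $\rho\delta^3/6\le\rho K^2e^2\delta/6$. After shrinking $U$, this error is at most $(1-\mu)\mathrm{pred}$. So (ii) holds in both cases. $\square$

**Lemma 2.** *Suppose that (H1) holds. If $U$ is small enough, then $\sigma_k\asymp e_k$ whenever $x_k\in U\setminus S$.*

*Proof.* We use the notation of the previous proof at $x=x_k$, with $u=u_k$. Since $-g^Tu\ge\tau\|g\|\|u\|$ and $g=H_\pi v+O(e^2)$, we have $|u^TH_\pi v|\gtrsim e\|u\|$. The Cauchy–Schwarz inequality for $H_\pi\succeq0$ then gives $u^TH_\pi u\gtrsim\|u\|^2$. Hence $u^THu\asymp\|u\|^2$ for small $e$, and $\sigma_k\asymp\|g\|\asymp e$. $\square$

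Define

$$\kappa_*=K/b,\qquad\gamma_*=(A/a)^{1/4}.$$

These constants do not depend on $c$, $\gamma$ or $\bar\delta$. The local results require the condition

**(C)** $c(\delta)\ge\kappa_*\delta$ for all sufficiently small $\delta$.

It holds on every problem if $c(\delta)/\delta\to\infty$. Call iteration $k$ *regular* if $\delta_k\ge Ke_k$.

**Lemma 3.** *Suppose that (H1), (H2) and (C) hold. There is a neighborhood $V$ of $x^*$ such that every run with $x_0\in V$ stays in $U$ and uses radii at most $\delta_*$. If $x_k\notin S$ and $\delta_{k,0}\ge Ke_k$ for some $k$, then the run is infinite. Every infinite run converges to a point of $S$, and $\delta_k\to0$. For all large $k$, iteration $k$ is regular,*

$$a\delta_{k-1}^4\le\varphi_k\le A\delta_{k-1}^4,\qquad\delta_{k,0}=\gamma(\delta_{k-1})\delta_{k-1}, \tag{8}$$

*and every radius $\delta$ rejected in iteration $k$ satisfies $\delta\asymp\delta_{k-1}$.*

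*Proof.* Decrease $\delta_*$ so that $\delta_*<\bar\delta$ and (C) holds on $(0,\delta_*]$. After a regular iteration with $x_{k+1}\in U$, both $e_{k+1}$ and $\sigma_{k+1}$ are $O(\delta_k^2)$. So we may also assume that in this situation

$$Ke_{k+1}\le\delta_k,\qquad\sigma_{k+1}\le\delta_k. \tag{9}$$

We argue up to the first iterate that lies in $S$ or outside $U$.

Put $\Phi_k=W_k-f^*\le\varphi_0$. By (7) and Lemma 2, $e_k\lesssim e_0$ and $\sigma_k\lesssim e_0$. Suppose that $\delta_{k,0}\le\delta_*$, which is true for $k=0$ when $V$ is small. The inner loop is finite by Lemma 1(ii). Either $\delta_k<Ke_k$ or $a\delta_k^4\le\varphi_{k+1}\le\Phi_k$. In both cases,

$$\delta_k\lesssim\Phi_k^{1/4}\lesssim e_0^{1/2}. \tag{10}$$

Hence $\max\{\sigma_{k+1},\gamma_1\delta_k\}\le\delta_*$ for small $V$. By induction, all radii are at most $\delta_*$, and the cap in (4) is inactive.

A rejected radius $\delta$ exceeds $\sqrt{be_k}$. The next radius is therefore

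$$c(\delta)\delta\ge\kappa_*\delta^2\ge Ke_k.$$

Thus iteration $k$ is regular if it contains a rejection or if $\delta_{k,0}\ge Ke_k$. By Lemma 1(i) and (9), a regular iteration ends outside $S$ and is followed by a regular iteration.

If iterations $0,\dots,k$ are all irregular, they contain no rejection. Then

$$\gamma_0^ke_0\lesssim\gamma_0^k\delta_0\le\delta_k<Ke_k\lesssim e_0.$$

So there is $k_0$, independent of $x_0$, such that every iteration $k\ge k_0$ is regular. For $k>k_0$, Lemma 1(i) and (9) give (8). A rejected radius then lies between $\sqrt{be_k}\gtrsim\delta_{k-1}$ and $\gamma_1\delta_{k-1}$.

To sum the steps, we adapt the argument of Dai [2]. For $k>k_0$, (8) gives $\varphi_{k+1}\le\Gamma\varphi_k$ with $\Gamma=A\gamma_1^4/a$. By (6) and (7), $\mu\,\mathrm{pred}\ge\beta\varphi_k$ for some $\beta>0$. Hence

$$\varphi_{k+1}\le\min\{\Gamma\varphi_k,\ \Phi_k-\beta\varphi_k\}\le\frac{\Gamma}{\Gamma+\beta}\,\Phi_k.$$

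So $\Phi_k$ contracts by a fixed factor every $\bar N+1$ iterations. By (10), $\sum_k\delta_k\lesssim e_0^{1/2}$. For small $V$, the iterates never leave $U$, and an infinite run converges to a point of $S$. $\square$

The safeguards enter through the integers

$$j=\begin{cases}0,&f^*=0,\\ \min\{\bar N,\bar I+1\},&f^*\ne0,\end{cases}\qquad\qquad\ell=j+2.$$

The next lemma shows that a sharp reduction of the radius forces a pause of $j$ iterations.

**Lemma 4.** *For an infinite run as in Lemma 3, there is $\eta\in(0,1)$ such that the following statements hold for all large $k$. Call iteration $k$ a **drop** if $\delta_k\le\eta\delta_{k-1}$.*

*(i) After a drop at $k$, iterations $k+1,\dots,k+j$ contain no rejection.*

*(ii) If $\gamma_0>\gamma_*$, then after a drop at $k$ the first trial of iteration $k+j+1$ is rejected.*

*(iii) The number of consecutive iterations without a rejection is bounded.*

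*Proof.* Choose $\eta$ with $A\eta^4/a<1/(1+\nu)$. By (8), a drop gives

$$(1+\nu)\varphi_{k+1}<\varphi_k,\qquad I_{k+1}=0. \tag{11}$$

(i) We may assume $f^*\ne0$. Since $f_k\to f^*$, the counter $M_k$ is eventually never reset. Hence $C_k=W_k$ whenever $k$ is large and $I_k\le\bar I$.

Let $1\le i\le j$. Then $I_{k+i}\le i-1\le\bar I$ and $i\le\bar N$, so

$$C_{k+i}-f^*\ge\varphi_k\ge a\delta_{k-1}^4.$$

The first radius $\delta$ of iteration $k+i$ satisfies $\delta_{k+i-1}\le\delta\le\gamma_1^j\eta\delta_{k-1}$. Thus $\varphi_{k+i}\lesssim\delta^4$ and $e_{k+i}\lesssim\delta^2$. Lemma 1(i) gives

$$\varphi(x_{k+i}+d)+\mu\,\mathrm{pred}\lesssim\delta^4\le(\gamma_1^j\eta)^4\delta_{k-1}^4.$$

The implied constant does not depend on $\eta$. For small $\eta$, the left side is at most $a\delta_{k-1}^4$, and (3) holds.

(ii) In every late iteration $i$, the value of $\varphi$ at the first trial point is at least

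$$a\gamma_0^4\delta_{i-1}^4>A\delta_{i-1}^4\ge\varphi_i.$$

It therefore suffices to prove $C_{k+j+1}=f_{k+j+1}$.

If $f^*=0$, then (11) and $N\ge1$ give $M_{k+1}=0$, so $C_{k+1}=f_{k+1}$.

If $f^*\ne0$, then (i) and the last display give $f_{k+1}<\dots<f_{k+j+1}$, so $I_{k+j+1}=j$. When $j=\bar I+1$, the second safeguard sets $C_{k+j+1}=f_{k+j+1}$. When $j=\bar N$, the memory contains only these increasing values, and the same equality holds.

(iii) Suppose that iterations $k+1,\dots,k+t$ contain no rejection, with $t>\bar N$. Then

$$a\gamma_0^{4t}\delta_k^4\le\varphi_{k+t+1}\le W_{k+\bar N+1}-f^*\le A\gamma_1^{4\bar N}\delta_k^4.$$

This bounds $t$. $\square$

We can now determine the order. Put

$$q_-=1+\liminf_{\delta\to0}\frac{\ln c(\delta)}{\ln\delta},\qquad q_+=1+\limsup_{\delta\to0}\frac{\ln c(\delta)}{\ln\delta}.$$

Under (C), $1\le q_-\le q_+\le2$.

**Theorem 1.** *Suppose that (H1), (H2) and (C) hold. Every infinite run with $x_0\in V$ has the following properties.*

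*(i) With the right side read as $+\infty$ when $q_+=1$,*

$$\liminf_{\epsilon\to0}\frac{E(\epsilon)}{\ln\ln(1/\epsilon)}\ge\frac{\ell}{\ln q_+}.$$

*(ii) If $q_->1$, then $E(\epsilon)=O(\ln\ln(1/\epsilon))$. If also $\gamma_0>\gamma_*$, then*

$$\limsup_{\epsilon\to0}\frac{E(\epsilon)}{\ln\ln(1/\epsilon)}\le\frac{\ell}{\ln q_-}.$$

*In particular, if $q_-=q_+=q>1$ and $\gamma_0>\gamma_*$, the order per evaluation is exactly $q^{1/\ell}$.*

*Proof.* Put $t_k=\ln(1/\delta_k)$. By (7) and (8),

$$\ln(1/\|g_k\|)=2t_{k-1}+O(1). \tag{12}$$

We discard finitely many initial iterations, so that Lemmas 3 and 4 apply and $t_k>0$.

(i) Fix $q>q_+$. Then $c(\delta)\delta\ge\delta^q$ for small $\delta$. A drop contains a rejection, and its last rejected radius is $\asymp\delta_{k-1}$. Hence $t_k\le qt_{k-1}+O(1)$ at a drop. At any other iteration, $t_k\le t_{k-1}+\ln(1/\eta)$.

Let $D$ be the number of drops before accuracy $\epsilon$ is reached. There are at most $E(\epsilon)$ iterations up to that point, so these inequalities and (12) give

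$$\ln(1/\epsilon)\lesssim q^DE(\epsilon).$$

Each drop costs at least two evaluations. By Lemma 4(i), consecutive drops are separated by at least $j$ other iterations. Thus $E(\epsilon)\ge\ell(D-1)$, and

$$\ln\ln(1/\epsilon)\le\frac{\ln q}{\ell}E(\epsilon)+\ln E(\epsilon)+O(1).$$

Let $\epsilon\to0$, so that $E(\epsilon)\to\infty$, and then let $q\downarrow q_+$.

(ii) Fix $1<q<q_-$. If the first trial of a late iteration $k$ is rejected, the next radius is at most $(\gamma_1\delta_{k-1})^q=o(\delta_{k-1})$. This radius is accepted, because rejected radii are $\asymp\delta_{k-1}$. So the iteration is a drop, costs exactly two evaluations, and satisfies $t_k\ge qt_{k-1}-O(1)$.

By Lemma 4(iii), consecutive drops are separated by boundedly many iterations. Each of these costs one evaluation and lowers $t_k$ by at most $\ln\gamma_1$. The values $T_i$ of $t_k$ at successive drops therefore satisfy $T_{i+1}\ge qT_i-O(1)$. Since $T_i\to\infty$, it follows that $T_i\gtrsim q^i$.

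By (12), accuracy $\epsilon$ is reached within $\ln\ln(1/\epsilon)/\ln q+O(1)$ drops. The cost from one drop to the next is bounded, which proves the first claim. If $\gamma_0>\gamma_*$, that cost is exactly $j+2=\ell$ by Lemma 4(i) and (ii). Letting $q\uparrow q_-$ proves the second. $\square$

When $c(\delta)/\delta\to\infty$, Lemma 3 also gives $\|d_k\|/\|g_k\|\to\infty$. The superlinear rate in Theorem 1(ii) is thus obtained without the bound $\|d_k\|=O(\|g_k\|)$ used in [10].

We next examine the global cost of harsh shrinkage, under a separate assumption.

**(H3)** The function $f$ is $C^2$ and bounded below by $f_{\rm low}$ on $\mathbb R^n$. Moreover, $\|\nabla^2f\|\le L$ and $\nabla^2f$ is $\rho$-Lipschitz.

**Theorem 2.** *Suppose that (H3) holds and that $c(\delta)\ge\kappa\delta^{q-1}$ on $(0,\bar\delta]$, with $\kappa>0$ and $q\ge2$. Then $\|g_k\|\le\epsilon$ is reached in $O(\epsilon^{-1-q/2})$ iterations. Each iteration uses $O(\ln(1/\epsilon))$ evaluations, and $O(\ln\ln(1/\epsilon))$ if $q_->1$. The constants depend only on $L$, $\rho$, $f_0-f_{\rm low}$ and the parameters of the algorithm.*

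*Proof.* Let $\epsilon\le1$ be small, and consider the iterations before accuracy $\epsilon$ is reached. Put $\theta_k=\min\{\sigma_k,\bar\delta\}$, so that $\theta_k\ge\tau\epsilon/L$. Minimizing the model along $u_k$ gives

$$\mathrm{pred}\ge\tfrac12\tau\epsilon\min\{\delta,\theta_k\}. \tag{13}$$

Put $\xi=(3(1-\mu)\tau/\rho)^{1/2}$. If $\delta\le\theta_k$ and $\|d\|\le\xi\sqrt\epsilon$, the model error satisfies $\rho\|d\|^3/6\le(1-\mu)\mathrm{pred}$. Such a step is accepted and decreases $f$.

Let $s=\min\{\kappa\xi^q,\tau/L\}\,\epsilon^{q/2}$. For small $\epsilon$, $s\le\min\{\theta_k,\xi\sqrt\epsilon\}$.

Suppose that $\delta_{k,0}=\theta_k$. Every rejected step then has $\delta\ge\|d\|>\xi\sqrt\epsilon$, so the following radius is at least $\kappa(\xi\sqrt\epsilon)^q$. Hence $\delta_k\ge s$.

Call iteration $k$ *short* if $\delta_k<s/\gamma_1$. We have $\delta_{k,0}=\theta_k$ for $k=0$ and after every short iteration. So iteration $0$ is not short, and no two consecutive iterations are short.

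Put $\zeta=\mu\tau\epsilon s/(2\gamma_1)$. By (13), an iteration that is not short gives $f_{k+1}\le W_k-\zeta$. A short iteration gives $f_{k+1}\le f_k\le W_{k-1}-\zeta$. Consequently $W_{k+\bar N+2}\le W_k-\zeta$, and the number of iterations is at most

$$(\bar N+2)\big(1+(f_0-f_{\rm low})/\zeta\big)=O(\epsilon^{-1-q/2}).$$

Every radius at most $s$ is accepted, and a rejection replaces $\delta$ by at most $c(\delta)\delta\le\alpha_1\delta$. If $q_->1$, then also $c(\delta)\delta\le\delta^{q'}$ for some $q'>1$ and all small $\delta$. This gives the two bounds on the evaluations. $\square$

## 4 Examples and lower bounds

In place of numerical tests, we analyze two problems whose relevant steps can be computed exactly. The first is the quartic

$$F(y,z)=f^*+\tfrac12(y^Tz-1)^2,\qquad y,z\in\mathbb R^2. \tag{14}$$

Fix a minimizer $x^*=(y^*,z^*)$ with $y^*\ne z^*$.

**Lemma 5.** *The function $F$ satisfies (H1) and (H2) at $x^*$, and one can take $\gamma_*=1$. Under (C), every run started at a point outside $S$ and sufficiently close to $x^*$ is infinite.*

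*Proof.* Let $J$ be the matrix that exchanges $y$ and $z$, and put $r=\frac12x^TJx-1$. Then $\nabla r=Jx$ and

$$\nabla^2F=\nabla r\nabla r^T+rJ.$$

The eigenspaces of $J$, for the eigenvalues $\pm1$, have dimension two. Near $x^*$, the projections of $\nabla r$ on both are bounded away from zero. In particular, $|r|\asymp e$ and (H1) holds.

For $r\ne0$, let $\mathcal E$ be the eigenspace for the eigenvalue $-\operatorname{sign}r$. It contains a unit vector orthogonal to $\nabla r$. So $\lambda_{\min}(\nabla^2F)\le-|r|$, and (H2) holds.

For $\|d\|\le\delta$, the model satisfies

$$m(d)-f^*=\tfrac12(r+\nabla r^Td)^2+\tfrac12r\,d^TJd\ge-\tfrac12|r|\delta^2. \tag{15}$$

Equality holds exactly when $d\in\mathcal E$, $\|d\|=\delta$ and $\nabla r^Td=-r$. Such vectors exist if $\delta\ge Ke$ with $K$ large, and they are then the solutions of (2). For each of them,

$$r(x+d)=-\tfrac12(\operatorname{sign}r)\,\delta^2,\qquad\varphi(x+d)=\tfrac18\delta^4.$$

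Hence we can take $a=A=1/8$, and $\gamma_*=1$.

Now let $r$ and $\nabla r$ be evaluated at $x_0$. The first radius is

$$\sigma_0=\frac{|r|}{\|\nabla r\|}\,(1+O(|r|)),$$

and it is accepted by Lemma 1(ii). By (15), the step of this length along $-g_0$ has model value $f^*+O(|r|^3)$. So $\varphi_1\lesssim|r|^3$ and $e_1\lesssim e_0^{3/2}$. Thus $\delta_{1,0}\ge\delta_0\ge Ke_1$ for $x_0$ near $x^*$. By Lemma 3, it remains to exclude $x_1\in S$.

Suppose that $x_1\in S$, and write $d=d_0$. Then

$$s:=r+\nabla r^Td=-\tfrac12d^TJd=O(r^2).$$

Since $\|d\|=\sigma_0$, the angle between $d$ and the line spanned by $\nabla r$ is $O(|r|^{1/2})$. Equation (5) reads $(\lambda I+rJ)d=-s\nabla r$, so $\lambda=O(|r|)$.

Let $\Pi$ be the projection onto the orthogonal complement of $\nabla r$. Applying it to the last equation gives

$$\|\Pi Jd\|=\frac{\lambda}{|r|}\|\Pi d\|\lesssim|r|^{1/2}\|d\|.$$

Hence $\|\Pi J\nabla r\|\lesssim|r|^{1/2}$. This is impossible near $x^*$, because $\nabla r(x^*)$ is not an eigenvector of $J$. $\square$

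The second problem shows that Theorem 2 is sharp for $c(\delta)\asymp\delta^{q-1}$ with $q\ge2$.

**Theorem 3.** *Suppose that $c(\delta)\to0$ as $\delta\to0$. Define $\Delta_0=\bar\delta$ and $\Delta_{p+1}=c(\Delta_p)\Delta_p$. For large $p$, put $h=\mu\Delta_p/13$, $\epsilon=h^2$ and*

$$f(y,z)=\tfrac12(2-h^2y)^2+h^3\big(1+\cos(z/h)\big),\qquad(y,z)\in\mathbb R^2.$$

*This function satisfies (H3) with $L=\rho=1$ and $f(0)-f_{\rm low}\le4$. Started at the origin, Algorithm 1 needs at least*

$$\Big(\frac{\mu}{13}\Big)^2\,\frac{\Delta_p}{c(\Delta_p)}\,\epsilon^{-2} \tag{16}$$

*iterations to reach $\|g_k\|\le\epsilon$.*

*Proof.* Take $p$ so large that $h<1$, $h^{-2}\ge\bar\delta$ and $\Delta_{p+1}\le h/(\bar N+2)$. The last condition can be met because $\Delta_{p+1}/h=13c(\Delta_p)/\mu\to0$. We have $f\ge0$ and $\nabla^2f=\operatorname{diag}(h^4,-h\cos(z/h))$, which gives the stated constants.

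We show by induction that $x_k=(k\Delta_{p+1},0)$ as long as $k\Delta_{p+1}<h^{-2}$. At such a point,

$$g_k=(-G,0),\qquad h^2<G\le2h^2,\qquad B_k=\operatorname{diag}(h^4,-h).$$

The vector $u_k$ points along the positive $y$-axis. So $\sigma_k=G/h^4>\bar\delta$ and $\delta_{k,0}=\bar\delta$. Since $B_k$ is indefinite, all trial steps lie on the boundary, and the trial radii are $\Delta_0,\Delta_1,\dots$.

Let $\delta\ge\Delta_p=13h/\mu$. Comparison with the step $(0,\delta)$ gives $\mathrm{pred}\ge h\delta^2/2$. Convexity of the first term of $f$ gives

$$f_k-f(x_k+d)\le2h^2\delta+2h^3.$$

Each earlier step decreased $f$ by at most $2h^2\Delta_{p+1}$, so $C_k-f_k\le2\bar Nh^2\Delta_{p+1}\le2h^3$. Therefore

$$\frac{C_k-f(x_k+d)}{\mathrm{pred}}\le\frac{2h^2\delta+4h^3}{h\delta^2/2}\le\frac{12h}{\delta}<\mu,$$

and the radii $\Delta_0,\dots,\Delta_p$ are all rejected.

For $\delta=\Delta_{p+1}\le h/2$, the step $d=(\delta,0)$ satisfies (5) with $\lambda=G/\delta-h^4>h$. It is the unique solution because $B_k+\lambda I\succ0$. The model is exact on the $y$-axis, so this step is accepted. This completes the induction.

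All these iterates have $\|g_k\|>\epsilon$. Their number is at least $h^{-2}/\Delta_{p+1}$, which equals (16). $\square$

Combining the two examples gives the limit of radius dependent shrinkage.

**Theorem 4.** *Fix $f^*\in\mathbb R$ and all parameters of Algorithm 1. Suppose that $c(\delta)/\delta$ has a limit in $[0,\infty]$ as $\delta\to0$. Then at least one of the following holds.*

*(a) The worst-case number of iterations is not $O(\epsilon^{-2})$ over the problems that satisfy (H3) with $L=\rho=1$ and $f_0-f_{\rm low}\le4$.*

*(b) For all large $t$, the quartic $x\mapsto F(x/t)$ has a nonempty open set of starting points from which*

$$E(\epsilon)\ge(\ell-o(1))\log_2\ln(1/\epsilon).$$

*For $c=c_*$, statement (a) is false, and for every $t>0$ there is a nonempty open set of starting points from which $E(\epsilon)\sim\ell\log_2\ln(1/\epsilon)$.*

*Proof.* If the limit is zero, then $\Delta_p/c(\Delta_p)\to\infty$, and Theorem 3 gives (a).

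Otherwise $c(\delta)\ge\kappa\delta$ for some $\kappa>0$ and all small $\delta$. After division by $t$, a run on $F(\cdot/t)$ becomes a run on $F$ with shrinkage $c(t\delta)$, expansion $\gamma(t\delta)$ and cap $\bar\delta/t$. The tolerance changes only by the factor $t$. For $t\ge\kappa_*/\kappa$, the new shrinkage function satisfies (C), and so $q_+\le2$. Lemma 5 and Theorem 1(i) give (b).

For $c_*$, Theorem 2 applies with $q=2$, so (a) is false. For every $t>0$, the function $c_*(t\delta)$ satisfies (C) and has $q_-=q_+=2$. Since $\gamma_0>1=\gamma_*$, Lemma 5 and Theorem 1 give the last claim. $\square$

Table 1 evaluates these results for the parameters $\bar N=10$ and $\bar I=6$ used in [6]. In this case $\ell=9$ when $f^*\ne0$.

**Table 1.** Order per evaluation on (14) near $x^*$, and worst-case iterations under (H3). All rules are truncated at $\alpha_1$.

| $c(\delta)$ | Order, $f^*=0$ | Order, $f^*\ne0$ | Iterations |
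|---|---|---|---|
| bounded away from zero | $1$ | $1$ | $O(\epsilon^{-2})$ |
| $\delta^{q-1}$, $1<q<2$ | $q^{1/2}$ | $q^{1/9}$ | $O(\epsilon^{-2})$ |
| $c_*(\delta)$ | $2^{1/2}\approx1.414$ | $2^{1/9}\approx1.080$ | $O(\epsilon^{-2})$ |
| $\delta^{q-1}$, $q>2$ | not determined | not determined | $O(\epsilon^{-1-q/2})$, sharp |

With $c_*$, adding a nonzero constant to the zero residual quartic multiplies the asymptotic number of evaluations by $9/2$. The reason is that the relative safeguard clears the memory after each drop only when $f^*=0$. The safeguard on consecutive increases recovers part of this loss, since without it $\ell$ would be $12$.

## 5 Conclusion

We have studied the algorithm of Kamandi and Amini with exact Hessians and exact steps. Under (H1) and (H2), replacing a rejected radius $\delta$ by $\delta^q$ with $1<q<2$ gives superlinear convergence. For sufficiently large expansion factors, the order per evaluation is exactly $q^{1/\ell}$, where $\ell$ is determined by the memory, the two safeguards and whether the optimal value is zero. Among rules for which $c(\delta)/\delta$ has a limit and the $O(\epsilon^{-2})$ iteration bound holds, no order above $2^{1/\ell}$ can be guaranteed. The rule $c_*$ attains this order on the quartic (14).

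These results do not cover the quasi-Newton matrices and Steihaug–Toint steps used in the experiments of [6]. We also leave open minimizers that violate (H2), unbounded expansion factors, and the local order of rules with $\liminf c(\delta)/\delta=0$.
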